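\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\USet}{\mathbb{U}}
\newcommand{\VSet}{\mathbb{V}}
\newcommand{\CD}{{}^C\!D^\alpha}
\newcommand{\Sch}{\mathcal{A}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Optimal Accuracy of Discrete-Delay Approximations\\ of Zero-Sum Differential Games with Fractional Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum differential games for a Caputo fractional differential equation of an order $\alpha\in(0,1)$ under the usual Lipschitz, growth and Isaacs conditions.
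The quality index is Lipschitz continuous on bounded sets in the $L^p$-norm, $1\le p\le\infty$.
Gomoyunov obtained the value of such a game as the limit of the values of retarded type games, in which a fractional derivative is replaced by a Gr\"unwald--Letnikov difference.
We allow any linear difference with constant real weights and at most $m$ constant delays, the delays being at least $h$ and the sum of the moduli of the weights at most $\Lambda$.
We prove that the optimal order of accuracy of the value on this class of games is
\[
    m^{-1-\min\{1/2,\,1/p\}}+h^\alpha+\Lambda^{-\alpha/(1-\alpha)}
\]
when this quantity is small.
The upper bound is attained by explicit delays and weights that do not depend on the game.
The lower bound holds in one game, depending only on $\alpha$ and $p$, for all delays and weights.
In particular, a uniform grid of $m$ delays gives at best the order $m^{-\alpha}$, whereas for integral indices the optimal order is $m^{-3/2}$ for every $\alpha$.
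\end{abstract}

\section{Introduction}

This paper concerns the accuracy with which a zero-sum differential game in a fractional order system can be replaced by a game in a first order system with delays.

Such a replacement is the basis of Gomoyunov's proof \cite{G20} that a game for a nonlinear equation with the Caputo derivative of an order $\alpha\in(0,1)$ has a value.
In \cite{G20}, following \cite{G19}, the state is written as $x=x(0)+D^{1-\alpha}y$, and $D^{1-\alpha}y$ is replaced by the Gr\"unwald--Letnikov difference with a step $h$, both in the dynamics and in the quality index.
This gives a retarded type game with the delays $h,2h,\ldots,$ to which the positional theory \cite{KS,Luk} applies.
The values of these games converge to the original value, and their optimal strategies generate nearly optimal control procedures with a guide.
No rate of convergence is given there.
Later, the existence of the value and of optimal feedback strategies was established for weakly singular Volterra equations by means of path-dependent Hamilton--Jacobi equations (see \cite{G24} and the references therein).
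That approach does not use approximating games, and we know of no bounds on their accuracy.

We ask how accurate the construction of \cite{G20} can become if its delays and weights are chosen freely.
Three resources are taken into account.
The number $m$ of delays is the number of past states on which the approximating dynamics depend.
The shortest delay is bounded from below by $h$.
The sum of the moduli of the weights, which governs the Lipschitz constant of the approximating system, is bounded from above by $\Lambda$.
For constant delays, constant real weights, and indices that are Lipschitz continuous on bounded sets in the $L^p$-norm, we show that the optimal order of the error in the value is
\begin{equation}\label{E}
    E_p(m,h,\Lambda)=m^{-\nu}+h^\alpha+\Lambda^{-\alpha/(1-\alpha)},\qquad \nu=1+\min\{1/2,\,1/p\},
\end{equation}
provided that this quantity is small (Theorem~\ref{thm}).
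Thus, the Gr\"unwald--Letnikov games are optimal with respect to $h$ and $\Lambda$, but far from optimal with respect to $m$.
For an accuracy $\varepsilon$, they need of order $\varepsilon^{-1/\alpha}$ delays.
The optimal number is of order $\varepsilon^{-1}$ for $p=\infty$ and of order $\varepsilon^{-2/3}$ for $p\le2$, in particular for integral indices.

The upper bound uses graded delays.
Nonuniform meshes are a standard tool for fractional equations \cite{FS,SOG}, and the replacement of a distributed delay by discrete ones is well studied in linear control \cite{Mir,MDS}.
However, pointwise estimates that are uniform in the controls cannot give more than $m^{-1}$.
We gain the further factor $m^{-1/2}$ because a control cannot stay in resonance with a mesh whose spacing changes steadily.
The idea that irregular sampling suppresses aliasing is classical \cite{SS}; here it is made quantitative by van der Corput's lemma.

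Two exponents in \eqref{E} have relatives in approximation theory.
The exponent $3/2$ is Bakhvalov's rate for \emph{randomized} integration of Lipschitz functions \cite{Bak}, and we borrow his bumps with random signs.
The exponent $\alpha/(1-\alpha)$ is that of Stechkin's problem of approximating $D^{1-\alpha}$ by bounded operators on Lipschitz functions (see \cite{Are} for problems of this kind).
But a large error of an operator on some input says nothing about the value of a given game, since the players need not choose that input.
Our main task is therefore to construct one game in which the maximizing player profits from the defects of \emph{every} difference formula.
No consistency, stability or sign assumption is made on the weights.
One part of this game detects a loss of smoothness of free motions.
Another part confines a transfer function to a sector, after which Harnack's inequality applies.
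As a consequence, on a uniform grid, even the high-order convolution weights of \cite{Lub} cannot improve the order $h^\alpha$ for game values.

Section~\ref{sec_not} collects notation and known inequalities, and Sect.~\ref{sec_game} describes the game.
In Sect.~\ref{sec_appr}, the accuracy of an approximating game and of the associated control procedures is estimated through its kernel.
The graded delays are constructed in Sect.~\ref{sec_graded}, and the game that gives the lower bounds is studied in Sect.~\ref{sec_test}.
The main theorem and its consequences are in Sect.~\ref{sec_main}.
Section~\ref{sec_concl} concludes the paper.

\section{Notations and Definitions}\label{sec_not}

We fix $\alpha\in(0,1)$ and work on $[0,1]$; any other time interval is reduced to this one by a linear change of time.
The Euclidean norm and scalar product are denoted by $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and the integer part by $[\cdot]$.
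We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$ and $\|\cdot\|_{p,J}$ for that of $L^p(J)$.
Put
\[
    (a*b)(t)=\int_0^t a(t-\tau)b(\tau)\,d\tau,\qquad
    I^\beta g=\frac{t^{\beta-1}}{\Gamma(\beta)}*g\quad(\beta>0),\qquad I^0g=g,
\]
\[
    k(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad K(t)=(I^1k)(t)=\frac{t^\alpha}{\Gamma(1+\alpha)}.
\]
We use freely the identity $I^\beta I^{\beta'}=I^{\beta+\beta'}$ and Young's inequality, which gives $\|I^\beta g\|_p\le2\|g\|_p$.
If $x=x(0)+I^\alpha g$ with $g\in L^\infty$, then $g$ is the Caputo derivative $\CD x$, and $x$ is $\alpha$-H\"older with a constant depending only on $\alpha$ and $\|g\|_\infty$.
If $y$ is Lipschitz continuous and $y(0)=0$, then its Riemann--Liouville derivative of the order $1-\alpha$ is $D^{1-\alpha}y=k*\dot y$.

Three known inequalities are needed.
First, let $V:\R^n\to\R$ be convex with a locally Lipschitz gradient, $V(0)=0$, and let $s=I^\alpha g$, $g\in L^\infty$.
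Then, by \cite[Lemma~3.1]{G18},
\begin{equation}\label{lyap}
    V(s(t))\le \big(I^\alpha\langle\nabla V(s),g\rangle\big)(t),\qquad t\in[0,1].
\end{equation}
Second, if $\varphi$ and $\psi$ are smooth real functions and $|\varphi''|\ge\mu>0$ on $[a,b]$, then van der Corput's lemma \cite[Ch.~VIII, \S\,1.2]{Ste} gives, with an absolute constant $C$,
\begin{equation}\label{vdc}
    \Big|\int_a^b\psi e^{\ii\varphi}\,dt\Big|\le C\mu^{-1/2}\Big(|\psi(b)|+\int_a^b|\psi'|\,dt\Big).
\end{equation}
Third, for independent uniform signs $\epsilon_j$ and real numbers $c_j$, Khintchine's inequality reads
\begin{equation}\label{khin}
    \mathbb{E}\Big|\sum_j\epsilon_jc_j\Big|\ge 3^{-1/2}\Big(\sum_jc_j^2\Big)^{1/2}.
\end{equation}
We also use the following form of Gronwall's lemma.

\begin{proposition}\label{prop_gr}
Let $\lambda>0$ and $\lambda\|\widetilde k-k\|_1\le1/4$.
If nonnegative $\varphi,\psi\in L^\infty$ satisfy $\varphi\le\psi+\lambda|\widetilde k|*\varphi$, then $\|\varphi\|_p\le2e^b\|\psi\|_p$ for all $p\in[1,\infty]$, where $b=(4\lambda)^{1/\alpha}$.
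\end{proposition}
\begin{proof}
We have $\lambda\|e^{-bt}\widetilde k\|_1\le\lambda b^{-\alpha}+1/4=1/2$.
Multiplying the assumed inequality by $e^{-bt}$ and applying Young's inequality, we get $\|e^{-bt}\varphi\|_p\le\|\psi\|_p+\|e^{-bt}\varphi\|_p/2$.
\end{proof}

Below, $c$ and $C$ are positive constants that may change from line to line and never depend on the delays and weights.
In Sect.~\ref{sec_appr}, they depend on the data of the game.
In Sects.~\ref{sec_graded} and~\ref{sec_test}, they depend only on $\alpha$.

\section{Differential Game with Fractional Dynamics}\label{sec_game}

The game is given by the system and the quality index
\begin{equation}\label{game}
    (\CD x)(t)=f(t,x(t),u(t),v(t)),\quad t\in[0,1],\qquad \gamma=\sigma(x(\cdot)).
\end{equation}
Here $x(t)\in\R^n$, and the controls are measurable functions with values in finite-dimensional compact sets $\USet$ and $\VSet$.
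The first player chooses $u$ and minimizes $\gamma$; the second one chooses $v$ and maximizes $\gamma$.
For a given $p\in[1,\infty]$, the assumptions are as follows.
\begin{description}
\item[$(A.1)$] $f$ is continuous on $[0,1]\times\R^n\times\USet\times\VSet$.
\item[$(A.2)$] On every ball, $f$ is Lipschitz continuous in $x$, uniformly in $(t,u,v)$.
\item[$(A.3)$] $|f(t,x,u,v)|\le c_f(1+|x|)$ for a constant $c_f>0$.
\item[$(A.4)$] $\min_{u}\max_{v}\langle s,f(t,x,u,v)\rangle=\max_{v}\min_{u}\langle s,f(t,x,u,v)\rangle$ for all $t$, $x$, $s$.
\item[$(A.5_p)$] For every $R>0$, there is $L>0$ such that $|\sigma(x)-\sigma(x')|\le L\|x-x'\|_p$ for all continuous $x,x'$ with $\|x\|_\infty,\|x'\|_\infty\le R$.
\end{description}
The first four are those of \cite{G20}.
The last one is a quantitative form of the continuity of $\sigma$ assumed there.
It holds with $p=1$ for integral indices $\int_0^1\mu(t,x(t))\,dt$, and with $p=\infty$ for terminal indices $\mu(1,x(1))$, if $\mu$ is locally Lipschitz in $x$ uniformly in $t$.

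Fix $R_0>0$.
The set $G_*$ of admissible initial positions consists of the pairs $(t_*,w)$ such that $t_*\in[0,1]$ and $w=w_0+I^\alpha g$ on $[0,t_*]$, where $|w_0|\le R_0$, $g\in L^\infty$, and $|g|\le c_f(1+|w|)$ a.e.
A motion from $(t_*,w)$ is a function $x\in w_0+I^\alpha(L^\infty)$ that equals $w$ on $[0,t_*]$ and satisfies the equation in \eqref{game} a.e.\ on $[t_*,1]$.
By \cite[Propositions~1 and~2]{G20}, every pair of controls generates a unique motion, and
\begin{equation}\label{apriori}
    \|x\|_\infty\le R_1,\qquad\|\CD x\|_\infty\le M_1
\end{equation}
with constants independent of the position and the controls.

A strategy of a player is a non-anticipative map from the opponent's controls on $[t_*,1]$ to his own: controls that agree a.e.\ up to some time have images that agree a.e.\ up to that time.
Let $\mathbf a$ and $\mathbf b$ range over the strategies of the first and second players.
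By \cite[Theorem~1]{G20}, the game has the value
\[
    \rho(t_*,w)=\inf_{\mathbf a}\sup_{v(\cdot)}\gamma=\sup_{\mathbf b}\inf_{u(\cdot)}\gamma .
\]

\section{Approximating Differential Games}\label{sec_appr}

\subsection{Difference Schemes}

A \emph{scheme} $A$ consists of numbers $0=\theta_0<\theta_1<\dots<\theta_l\le1$ and real weights $a_0,\dots,a_l$.
The numbers $\theta_1,\dots,\theta_l$ are its delays.
Put
\[
    (Ay)(t)=\sum_{j:\,\theta_j\le t}a_jy(t-\theta_j),\qquad k_A(t)=\sum_{j:\,\theta_j\le t}a_j,\qquad r_A=k_A-k .
\]
If $y$ is Lipschitz continuous and $y(0)=0$, then $Ay=k_A*\dot y$, so $Ay-D^{1-\alpha}y=r_A*\dot y$.
For $m\in\mathbb N$, $h\in[0,1]$ and $\Lambda\in[1,\infty]$, let $\Sch(m,h,\Lambda)$ be the class of schemes with
\[
    l\le m,\qquad \theta_j\ge h\quad(j\ge1),\qquad \sum_{j=0}^l|a_j|\le\Lambda .
\]
The choices $h=0$ and $\Lambda=\infty$ remove the corresponding constraints and the corresponding terms in \eqref{E}.
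The scheme of \cite{G20} is the Gr\"unwald--Letnikov scheme
\begin{equation}\label{GL}
    \theta_j=jh,\qquad a_j=h^{\alpha-1}(-1)^j\binom{1-\alpha}{j},\qquad 0\le j\le[1/h].
\end{equation}

For a scheme $A$ and a position $(t_*,w)\in G_*$, the approximating game is
\begin{equation}\label{gameA}
\begin{gathered}
    \dot y(t)=f(t,\tx(t),\widetilde u(t),\widetilde v(t)),\quad t\in[t_*,1],\qquad \tx=w_0+Ay,\\
    y=I^{1-\alpha}(w-w_0)\ \text{ on }[0,t_*],\qquad \gamma_A=\sigma(\tx(\cdot)),
\end{gathered}
\end{equation}
with the same sets of controls and strategies as before.
Note that $\dot y=\CD w$ a.e.\ on $[0,t_*]$.
Since $A$ is a finite combination of shifts, this retarded type game inherits from $f$ and $\sigma$ the continuity, local Lipschitz, linear growth and Isaacs conditions $(B.1)$--$(B.4)$ of \cite{G20}.
Under these conditions, the motions exist and are unique, and the game has a value (see \cite{Luk} and \cite[Sect.~5.2]{G20}).
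We denote this value by $\rho_A(t_*,w)$.

\subsection{Estimate of the Value}

Define
\[
    d_p(A)=\sup\big\{\|r_A*g\|_p:\ g\in L^\infty([0,1],\R^n),\ \|g\|_\infty\le1\big\}.
\]

\begin{lemma}\label{lem_value}
Let $(A.1)$--$(A.4)$ and $(A.5_p)$ hold, and let $\|r_A\|_1\le1/(4c_f)$.
Then all motions of \eqref{gameA} satisfy $\|\tx\|_\infty+\|\dot y\|_\infty\le C$, and
\[
    |\rho_A(t_*,w)-\rho(t_*,w)|\le Cd_p(A),\qquad (t_*,w)\in G_* .
\]
\end{lemma}
\begin{proof}
By \eqref{apriori} and $(A.3)$, we have $|\dot y|\le M_1+c_f(1+|\tx|)$ a.e.\ on $[0,1]$.
Hence $|\tx|\le C+c_f|k_A|*|\tx|$, and Proposition~\ref{prop_gr} gives the first assertion.

Let $\lambda$ be a Lipschitz constant of $f$ on a ball containing all values of $x$ and $\tx$.
If the same controls act in \eqref{game} and \eqref{gameA}, then
\[
    \tx-x=r_A*\dot y+k*(\dot y-\CD x),\qquad |\dot y-\CD x|\le\lambda|\tx-x|\quad\text{a.e.}
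\]
Proposition~\ref{prop_gr} yields $\|\tx-x\|_p\le Cd_p(A)$, so $|\gamma_A-\gamma|\le Cd_p(A)$ for every pair of controls.
The two games have the same strategies, so the estimate passes to the values.
\end{proof}

\subsection{Control Procedures with a Guide}\label{sec_guide}

The same accuracy can be achieved by feedback.
We use the procedure of \cite[Sect.~6]{G20} with a different aiming vector.
Fix $(t_*,w)\in G_*$, a number $\zeta>0$, a partition $\{\tau_j\}$ of $[t_*,1]$, and a strategy $\mathbf a$ that guarantees $\gamma_A\le\rho_A(t_*,w)+\zeta$.
The first player simulates \eqref{gameA} with $\widetilde u=\mathbf a(\widetilde v)$ and puts $s=x-w_0-I^\alpha\dot y$.
On $[\tau_j,\tau_{j+1})$, he uses the constant controls
\[
    u\in\operatorname*{argmin}_{u'\in\USet}\max_{v'\in\VSet}\langle s(\tau_j),f(\tau_j,x(\tau_j),u',v')\rangle,\qquad
    \widetilde v\in\operatorname*{argmax}_{v'\in\VSet}\min_{u'\in\USet}\langle s(\tau_j),f(\tau_j,x(\tau_j),u',v')\rangle .
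\]
This is well defined step by step because $\mathbf a$ is non-anticipative.
The second player's procedure is obtained by exchanging the players and replacing $\sigma$ with $-\sigma$.

\begin{lemma}\label{lem_guide}
Under the assumptions of Lemma~\ref{lem_value}, for every $\zeta>0$ there is $\delta>0$, independent of $A$ and $(t_*,w)$, with the following property.
If the partition has diameter at most $\delta$, then the procedures of the first and second players guarantee, respectively,
\[
    \gamma\le\rho(t_*,w)+Cd_p(A)+2\zeta,\qquad \gamma\ge\rho(t_*,w)-Cd_p(A)-2\zeta
\]
against every control of the opponent.
\end{lemma}
\begin{proof}
By symmetry, it suffices to consider the first player.
We have $s=I^\alpha g$, where $g=\CD x-\dot y$ vanishes on $[0,t_*]$.
For $t\in[\tau_j,\tau_{j+1})$, condition $(A.4)$ gives
\[
    \big\langle s(\tau_j),f(\tau_j,x(\tau_j),u(t),v(t))-f(\tau_j,x(\tau_j),\widetilde u(t),\widetilde v(t))\big\rangle\le0 .
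\]
By \eqref{apriori} and Lemma~\ref{lem_value}, the functions $x$ and $s$ are uniformly bounded and uniformly H\"older.
Given $\eta>0$, we can therefore choose $\delta$ so that replacing $\tau_j$ with $t$ changes the left-hand side by at most $\eta^2$.
Then $\langle s,g\rangle\le\eta^2+\lambda|s|\,|x-\tx|$ a.e.
Inequality \eqref{lyap} for $V(s)=(|s|^2+\eta^2)^{1/2}-\eta$ gives
\[
    |s|\le\eta+V(s)\le3\eta+\lambda k*|x-\tx| .
\]
Since $x-\tx=s-r_A*\dot y$, Proposition~\ref{prop_gr} implies $\|x-\tx\|_p\le C(d_p(A)+\eta)$.
Thus $\gamma\le\rho_A(t_*,w)+\zeta+C(d_p(A)+\eta)$.
It remains to take $\eta$ small and apply Lemma~\ref{lem_value}.
\end{proof}

\section{Scheme with Graded Delays}\label{sec_graded}

Put $\beta=\alpha/3$.
For $m\ge2$ and $h\in[m^{-1/\beta},1)$, let $A_{m,h}$ be the scheme with the kernel
\begin{equation}\label{graded}
    k_A(t)=0\quad(0\le t<h),\qquad
    k_A(t)=k\bigg(\Big(\frac{[mt^\beta]+1/2}{m}\Big)^{1/\beta}\bigg)\quad(h\le t<1).
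\end{equation}
Its delays are $h$ and those points $(j/m)^{3/\alpha}$, $j\in\mathbb N$, that lie in $(h,1)$.
Its weights are $a_0=0$ and the jumps of $k_A$ at these points.

\begin{lemma}\label{lem_graded}
There is $C_0=C_0(\alpha)\ge1$ such that $A=A_{m,h}$ belongs to $\Sch(m,h,C_0h^{\alpha-1})$.
Moreover, for every $p\in[1,\infty]$, with $\nu$ from \eqref{E},
\[
    \|r_A\|_1\le C(h^\alpha+m^{-1}),\qquad d_p(A)\le C(h^\alpha+m^{-\nu}).
\]
\end{lemma}
\begin{proof}
Let $S(\xi)=\xi-[\xi]-1/2$ and $\Theta(\xi)=k(\xi^{1/\beta})=\xi^{(\alpha-1)/\beta}/\Gamma(\alpha)$.
For $t\in[h,1)$ and $\xi=t^\beta$, we have
\[
    k(t)=\Theta(\xi),\qquad k_A(t)=\Theta\big(\xi-S(m\xi)/m\big),\qquad |S(m\xi)/m|\le1/(2m)\le\xi/2 .
\]
In particular, $k_A(h)\le Ch^{\alpha-1}$.
The kernel is positive and nonincreasing on $[h,1)$, so $\sum_j|a_j|\le2k_A(h)$.
There are at most $m$ delays, and the first assertion follows.

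Since $\alpha=3\beta$, Taylor's formula gives
\begin{equation}\label{taylor}
    r_A(t)=\frac{1-\alpha}{\beta\Gamma(\alpha)}\,\frac{t^{2\beta-1}S(mt^\beta)}{m}+O\big(m^{-2}t^{\beta-1}\big),\qquad t\in[h,1).
\end{equation}
Let $r$ equal $r_A$ on $[h,1)$ and zero elsewhere on $\R$.
Then $\|r\|_1\le C/m$ and $\|r_A-r\|_1=K(h)$, which proves the bound on $\|r_A\|_1$.

We claim that
\begin{equation}\label{flat}
    \sup_{\omega\in\R}\Big|\int_h^1r(t)e^{-\ii\omega t}\,dt\Big|\le Cm^{-3/2}.
\end{equation}
The remainder in \eqref{taylor} contributes $O(m^{-2})$.
In the main term, expand $S(\xi)=-\sum_{j\ge1}\sin(2\pi j\xi)/(\pi j)$.
This series converges a.e.\ and has uniformly bounded partial sums, so it can be integrated term by term.
For $a\in(0,1]$, the phases $\pm2\pi jmt^\beta-\omega t$ have second derivatives of modulus at least $cjma^{\beta-2}$ on $[a/2,a]$, whatever $\omega$ is.
By \eqref{vdc},
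\[
    \Big|\int_{[a/2,a]\cap[h,1]}t^{2\beta-1}e^{\ii(\pm2\pi jmt^\beta-\omega t)}\,dt\Big|
    \le C(jm)^{-1/2}a^{1-\beta/2}a^{2\beta-1}=C(jm)^{-1/2}a^{3\beta/2}.
\]
Summing over $a=1,1/2,1/4,\dots$ and then over $j$, we bound the main term by $Cm^{-3/2}\sum_jj^{-3/2}$.
This proves \eqref{flat}.

Let $\|g\|_\infty\le1$.
Then $\|r*g\|_\infty\le C/m$, while \eqref{flat} and Plancherel's theorem give $\|r*g\|_2\le Cm^{-3/2}$.
Hence $\|r*g\|_p\le Cm^{-3/2}$ for $p\le2$, and
\[
    \|r*g\|_p\le\|r*g\|_2^{2/p}\|r*g\|_\infty^{1-2/p}\le Cm^{-1-1/p}\quad\text{for }p>2 .
\]
Adding $\|(r_A-r)*g\|_p\le K(h)$ completes the proof.
\end{proof}

\section{Test Game}\label{sec_test}

\subsection{Dynamical System and Quality Index}

Put $J=[3/4,1]$ and $\varkappa=e^{\ii\pi\alpha/2}$, and fix an integer $q$ with $(q-2)\alpha\ge6$.
The game rests on two inequalities for the fractional integral.

\begin{proposition}\label{prop_ineq}
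There is $B=B(\alpha)>0$ such that every real $g\in L^\infty$ vanishing on $[5/8,1]$ satisfies
\begin{equation}\label{smooth}
    \|I^\alpha g\|_{\infty,J}\le B\|I^{(q+1)\alpha}g\|_1 .
\end{equation}
Every complex $g\in L^\infty$ satisfies
\begin{equation}\label{sector}
    \int_0^t\im\big(\varkappa\,(I^\alpha g)\,\overline g\,\big)\,d\tau\ge0,\qquad t\in[0,1].
\end{equation}
\end{proposition}
\begin{proof}
Take an integer $N\ge(q+1)\alpha$ and a smooth function $\psi$ that equals $1$ on $[0,5/8]$ and $0$ on $[2/3,1]$.
For $t\in J$, integration by parts gives
\[
    (I^\alpha g)(t)=(-1)^N\int_0^{2/3}\partial_\tau^N\big(k(t-\tau)\psi(\tau)\big)\,(I^Ng)(\tau)\,d\tau .
\]
Here $t-\tau\ge1/12$, so $|(I^\alpha g)(t)|\le C\|I^Ng\|_1\le2C\|I^{(q+1)\alpha}g\|_1$.

For \eqref{sector}, replace $k(\tau)$ with $e^{-b\tau}k(\tau)$, $b>0$.
Let $\widehat g$ be the Fourier transform of $g\mathbf 1_{[0,t]}$.
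By Plancherel's theorem, the integral becomes
\[
    \frac1{2\pi}\int_\R\im\big(\varkappa(b+\ii\omega)^{-\alpha}\big)|\widehat g(\omega)|^2\,d\omega .
\]
This is nonnegative because the argument of $\varkappa(b+\ii\omega)^{-\alpha}$ lies in $(0,\pi\alpha)$.
Now let $b\downarrow0$.
\end{proof}

Fix a smooth function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[5/8,1]$.
The state of the game $\mathcal T_p$ is $x=(x_1,x_2,x_3,z)\in\R^3\times\mathbb C\cong\R^5$.
The set $\USet$ is a single point, and $v=(v_1,v_2)\in\R\times\mathbb C$ with $|v_1|\le1$, $|v_2|\le1$.
The system is
\begin{equation}\label{test}
    \CD x_1=1,\qquad \CD x_2=\chi(t)v_1,\qquad \CD z=v_2,\qquad \CD x_3=-\im(\varkappa z\overline{v_2}),
\end{equation}
and the initial position is $t_*=0$, $w_0=0$.
The index is $\sigma=\sigma_1+\sigma_2+\sigma_3$, where
\[
    \sigma_1=\|x_1-K\|_1+\|x_1-K\|_2^2,\qquad
    \sigma_2=\|x_2\|_{p,J}-B\|I^{q\alpha}x_2\|_1,\qquad
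    \sigma_3=\int_0^1x_3\,dt .
\]

We also consider a variant $\mathcal T_{\rm int}$ of $\mathcal T_1$.
It has the additional coordinates $\xi_1,\dots,\xi_q$, which start from zero and satisfy $\CD\xi_1=x_2$ and $\CD\xi_{j+1}=\xi_j$.
In its index, $I^{q\alpha}x_2$ is replaced with $\xi_q$.
These two functions coincide along the motions of the fractional system, and the index becomes an ordinary integral:
\[
    \sigma=\int_0^1\Big(|x_1-K(t)|+|x_1-K(t)|^2+\mathbf 1_J(t)|x_2|-B|\xi_q|+x_3\Big)\,dt .
\]

Both games satisfy $(A.1)$--$(A.4)$.
The game $\mathcal T_p$ satisfies $(A.5_p)$, and $\mathcal T_{\rm int}$ satisfies $(A.5_p)$ for every $p$.
Since $\USet$ is a point, all values are suprema over $v(\cdot)$.
Along any motion, $\sigma_1=0$, and $\sigma_2\le0$ by \eqref{smooth}.
Also, $\sigma_3=-\big(I^\alpha I^1\im(\varkappa z\overline{v_2})\big)(1)\le0$ by \eqref{sector}.
The control $v=0$ gives $\sigma=0$.
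Hence $\rho=0$ in both games.

For the rest of the section, let $A\in\Sch(m,h,\Lambda)$ be arbitrary.
Put $K_A=I^1k_A$, and let $\varepsilon=\rho_A$ be the value of the approximating game.
In that game, $\tx_1=K_A$.
Moreover, $\sigma_2(\tx)=0$ if $v_1=0$, and $\sigma_3(\tx)=0$ if $v_2=0$.
The term $\sigma_1$ is nonnegative, $\sigma_2(\tx)$ depends only on $v_1$, and $\sigma_3(\tx)$ depends only on $v_2$.
Therefore,
\begin{equation}\label{three}
    \|K_A-K\|_1+\|K_A-K\|_2^2\le\varepsilon,\qquad
    \sup_{v_1(\cdot)}\sigma_2(\tx)\le\varepsilon,\qquad
    \sup_{v_2(\cdot)}\sigma_3(\tx)\le\varepsilon .
\end{equation}
In particular, $\varepsilon>0$, because $K_A$ is Lipschitz continuous and $K$ is not.

\subsection{The Number of Delays}

Put $N=4(m+1)$ and $\ell=1/(4N)$.
Divide $(1/8,3/8)$ into $N$ open cells of length $\ell$ with centers $t_1,\dots,t_N$.
Fix a smooth even probability density $\phi$ supported in $(-1/2,1/2)$, and let
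\[
    \psi_j(t)=\frac{\ell}{\max|\phi'|}\,\phi\Big(\frac{t-t_j}{\ell}\Big),\qquad 1\le j\le N .
\]
Then $|\dot\psi_j|\le1$.
Since $-k'\ge-k'(1)>0$ on $(0,1]$, we have
\begin{equation}\label{bump}
    -(I^\alpha\dot\psi_j)(t)=-\int_0^{1/2}k'(t-\tau)\psi_j(\tau)\,d\tau\ge c\ell^2,\qquad t\in J .
\end{equation}

\begin{lemma}\label{lem_signal}
For every $p\in[1,\infty]$, there is $y_0=\sum_j\epsilon_j\psi_j$ with $\epsilon_j\in\{-1,0,1\}$ such that $\|r_A*\dot y_0\|_{p,J}\ge c\ell^\nu$.
\end{lemma}
\begin{proof}
Let $p\le2$, and let the $\epsilon_j$ be independent uniform signs.
For each $t\in J$, at least $3N/4$ cells contain none of the points $t-\theta_0,\dots,t-\theta_l$.
For these cells, $(A\psi_j)(t)=0$, so $(r_A*\dot\psi_j)(t)\ge c\ell^2$ by \eqref{bump}.
Inequality \eqref{khin} gives $\mathbb E|(r_A*\dot y_0)(t)|\ge c\ell^{3/2}$.
Integrating over $J$, we find signs for which the $L^1(J)$-norm, and hence the $L^p(J)$-norm, is at least $c\ell^{3/2}$.

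Let $p>2$.
Each interval $[1-\ell-\theta_j,1-\theta_j]$, $0\le j\le l$, meets at most two cells.
So at least $N/2$ cells meet none of these intervals; let $y_0$ be the sum of the corresponding bumps.
On $[1-\ell,1]$, we have $Ay_0=0$ and, by \eqref{bump}, $r_A*\dot y_0\ge c\ell$.
Thus the $L^p(J)$-norm is at least $c\ell^{1+1/p}$.
\end{proof}

The control $v_1=\dot y_0$ need not be profitable, because the penalty in $\sigma_2$ may exceed the gain.
We remove the slowly varying part of $y_0$.
This makes the penalty negligible, and the first inequality in \eqref{three} ensures that the gain survives.

\begin{lemma}\label{lem_m}
In the game $\mathcal T_p$, we have $\varepsilon\ge cm^{-\nu}$.
In the game $\mathcal T_{\rm int}$, we have $\varepsilon\ge cm^{-3/2}$.
\end{lemma}
\begin{proof}
The class $\Sch(m,h,\Lambda)$ grows with $m$, so we may assume that $m$ exceeds a constant depending only on $\alpha$.
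Take $y_0$ from Lemma~\ref{lem_signal}, with $p=1$ in the case of $\mathcal T_{\rm int}$, and put
\[
    y_1(t)=\int_\R\phi(\tau)\,y_0(t-\sqrt\ell\,\tau)\,d\tau,\qquad y=(y_0-y_1)/2 .
\]
Since $\ell\le1/32$, these functions are smooth and supported in $(0,1/2)$.
They satisfy
\begin{equation}\label{yprop}
    \|\dot y\|_\infty\le1,\qquad \|\ddot y_1\|_\infty\le C,\qquad \|I^2y\|_\infty\le C\ell^2,\qquad
    \|y^{(j+1)}\|_\infty\le C\ell^{-j}\quad(0\le j\le q+1).
\end{equation}
The first and the last bounds are inherited from the bumps.
The second follows from $\|y_0\|_\infty\le C\ell$ by differentiating the mollifier twice.
For the third, let $Y$ be the second primitive of $y_0$ on $\R$ that vanishes on $(-\infty,0]$.
Then
\[
    2(I^2y)(t)=\int_\R\phi(\tau)\big(Y(t)-Y(t-\sqrt\ell\,\tau)\big)\,d\tau .
\]
The linear term of Taylor's formula cancels because $\phi$ is even, and the remainder is at most $\ell\|y_0\|_\infty$.

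Use the control $v_1=\dot y$.
Since $\chi\dot y=\dot y$ and $r_A*\dot y_1=(K_A-K)*\ddot y_1$, we get
\[
    \tx_2=k_A*\dot y=\tfrac12\,r_A*\dot y_0-\tfrac12(K_A-K)*\ddot y_1+I^\alpha\dot y .
\]
By \eqref{yprop},
\begin{equation}\label{low}
    \|I^{(q+1)\alpha}\dot y\|_1=\|I^{(q+1)\alpha-3}I^2y\|_1\le C\ell^2 .
\end{equation}
So \eqref{smooth} gives $\|I^\alpha\dot y\|_{\infty,J}\le C\ell^2$.
Together with Lemma~\ref{lem_signal} and \eqref{three}, this yields
\begin{equation}\label{gain}
    \|\tx_2\|_{p,J}\ge c\ell^\nu-C\varepsilon-C\ell^2 .
\end{equation}

We show that the penalty in $\sigma_2$ is at most $C(\ell^2+\varepsilon)$.
In $\mathcal T_p$, this follows from \eqref{three}, \eqref{low} and the identity
\[
    I^{q\alpha}\tx_2=I^{(q+1)\alpha}\dot y+I^{q\alpha-1}\big((K_A-K)*\dot y\big).
\]
In $\mathcal T_{\rm int}$, we may assume that $\varepsilon\le\ell^{3/2}$, since otherwise there is nothing to prove.
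Expanding the convolution power of $k_A=k+r_A$ and using $\dot y=I^jy^{(j+1)}$, we obtain
\[
    \widetilde\xi_q=k_A^{*(q+1)}*\dot y=\sum_{j=0}^{q+1}\binom{q+1}{j}(K_A-K)^{*j}*I^{(q+1-j)\alpha}y^{(j+1)},
\]
where the factor $(K_A-K)^{*0}$ is omitted.
For $j\ge4$, the $L^1$-norm of the $j$th term is at most $C(\varepsilon/\ell)^j\le C\ell^2$.
For $j\le3$, we have $(q+1-j)\alpha\ge6\ge j+3$ and $I^{j+3}y^{(j+1)}=I^2y$, so the norm is again at most $C\ell^2$.

In both games, \eqref{three} and \eqref{gain} now give $\varepsilon\ge c\ell^\nu-C\varepsilon-C\ell^2$.
Since $\nu\le3/2$ and $\ell=1/(16(m+1))$ is small, the assertion follows.
\end{proof}

\subsection{The Shortest Delay and the Weights}

\begin{lemma}\label{lem_h}
In each of the games $\mathcal T_p$ and $\mathcal T_{\rm int}$, we have $\varepsilon\ge c\Lambda^{-\alpha/(1-\alpha)}$ and $\varepsilon\ge ch^\alpha$.
\end{lemma}
\begin{proof}
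Since $h\le1\le\Lambda$, we may assume that $\varepsilon$ is smaller than a constant depending only on $\alpha$.

\emph{Step 1: a function with values in a sector.}
Put $W(\tau)=(I^1K_A)(1-\tau)$ and $W_0(\tau)=(I^1K)(1-\tau)$.
By \eqref{three}, $\|W-W_0\|_\infty\le\varepsilon$.
The entire function
\[
    F(s)=\int_0^1W(\tau)k_A(\tau)e^{-s\tau}\,d\tau
\]
is bounded for $\re s\ge0$ and satisfies $F(\overline s)=\overline{F(s)}$.
For the control $v_2(t)=e^{\ii\omega t}$, $\omega\in\R$, we have $\widetilde z\,\overline{v_2}=I^1(k_Ae^{-\ii\omega\,\cdot})$.
Hence
\[
    \sigma_3(\tx)=-\im\Big(\varkappa\,\big((I^2k_A)*(k_Ae^{-\ii\omega\,\cdot})\big)(1)\Big)=-\im\big(\varkappa F(\ii\omega)\big).
\]
By \eqref{three}, $\im(\varkappa F)\ge-\varepsilon$ on the imaginary axis.
By the Poisson formula, the same holds for $\re s\ge0$.
Let $\varepsilon'=2\varepsilon/\im\varkappa$ and $\Phi=F+\varepsilon'$.
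Then $\im(\varkappa\Phi)>0$ and, by the symmetry of $F$, also $\im(\varkappa\overline\Phi)>0$.
This means that
\begin{equation}\label{range}
    \Phi(s)\in\Sigma=\{z\ne0:\ |\arg z|<\pi\alpha/2\},\qquad \re s\ge0 .
\end{equation}

\emph{Step 2: Harnack's inequality.}
Integrating by parts and using $W(1)=K_A(0)=0$, we get
\[
    F(1)=\int_0^1\big(W(\tau)+K_A(1-\tau)\big)K_A(\tau)e^{-\tau}\,d\tau .
\]
By \eqref{three}, this differs by $O(\sqrt\varepsilon)$ from the same integral with $W_0$ and $K$, which is a positive constant.
So $\Phi(1)\ge c_1$ for some $c_1=c_1(\alpha)>0$.
By \eqref{range}, the function $H=\re\Phi^{1/\alpha}$ is positive and harmonic in the right half-plane.
Harnack's inequality gives $H(s)\ge H(1)/s$ for real $s\ge1$.
Since $\Phi$ is positive on the positive axis,
\begin{equation}\label{harnack}
    F(s)+\varepsilon'=\Phi(s)\ge c_1s^{-\alpha},\qquad s\ge1 .
\end{equation}

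\emph{Step 3: the weights.}
Let $\Lambda<\infty$.
Since $|k_A|\le\Lambda$, we have $F(s)\le C_1\Lambda/s$ for $s>0$, with a constant $C_1\ge c_1$.
Taking $s=(2C_1\Lambda/c_1)^{1/(1-\alpha)}$ in \eqref{harnack}, we obtain $\varepsilon'\ge c_1s^{-\alpha}/2$.
This is the first assertion.

\emph{Step 4: the shortest delay.}
Let $h>0$.
The class of schemes grows as $h$ decreases, so we may also assume that $h$ is smaller than a constant depending only on $\alpha$.
The probability density
\[
    P(\omega)=\frac2\pi\,\frac{\omega-\sin\omega}{\omega^3}
\]
has the Fourier transform $(\max\{1-|\tau|,0\})^2$.
It is positive and continuous, and $\omega^2P(\omega)\to2/\pi$ at infinity, so $P(\omega)\ge c/(1+\omega^2)$.
Since $k_A=a_0$ on $[0,h)$, Fubini's theorem gives, for every real $b$,
\begin{equation}\label{average}
    \int_\R\Phi\Big(\ii\,\frac{\omega+b}{h}\Big)P(\omega)\,d\omega=\varepsilon'+a_0hQ(b),\qquad
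    Q(b)=\int_0^1W(h\tau)(1-\tau)^2e^{-\ii b\tau}\,d\tau .
\end{equation}
By \eqref{range} and convexity, this average lies in the closure $\operatorname{cl}\Sigma$.

Let $Z=\operatorname{cl}\Sigma\cup(-\operatorname{cl}\Sigma)$.
This closed set is invariant under multiplication by nonzero real numbers, and it meets the imaginary axis only at zero.
We have $Q(b)=W_0(0)Q_0(b)+O(\varepsilon+h)$, where
\[
    Q_0(b)=\int_0^1(1-\tau)^2e^{-\ii b\tau}\,d\tau=\frac1{\ii b}+O(b^{-2}),\qquad b\to\infty .
\]
Fix $b=b(\alpha)$ with $Q_0(b)\notin Z$.
For small $\varepsilon$ and $h$, the distance from $Q(b)$ to $Z$ is at least $c$.
By \eqref{average}, the distance from $a_0hQ(b)$ to $Z$ is at most $\varepsilon'$.
Hence $|a_0|h\le C\varepsilon$.

Finally, $\re\Phi>0$ on the imaginary axis.
The Poisson formula, \eqref{harnack}, and \eqref{average} with $b=0$ therefore give
\[
    c_1h^\alpha\le\Phi(1/h)=\int_\R\frac{\re\Phi(\ii\omega/h)}{\pi(1+\omega^2)}\,d\omega
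    \le C\int_\R\re\Phi(\ii\omega/h)P(\omega)\,d\omega\le C(\varepsilon'+|a_0|h)\le C\varepsilon .\qedhere
\]
\end{proof}

\section{Optimal Order of Accuracy}\label{sec_main}

We can now state the main result.

\begin{theorem}\label{thm}
Let $\alpha\in(0,1)$ and $p\in[1,\infty]$.
For $m\in\mathbb N$, $h\in[0,1]$ and $\Lambda\in[1,\infty]$, let $E=E_p(m,h,\Lambda)$ be defined by \eqref{E}.
\begin{enumerate}
\item For every game \eqref{game} satisfying $(A.1)$--$(A.4)$ and $(A.5_p)$, there are $E_0,C>0$ such that the following holds whenever $E\le E_0$.
The scheme $A=A_{m,h'}$ from \eqref{graded}, where
\[
    h'=\max\big\{h,\ m^{-3/\alpha},\ (C_0/\Lambda)^{1/(1-\alpha)}\big\},
\]
belongs to $\Sch(m,h,\Lambda)$, and
\[
    \sup_{(t_*,w)\in G_*}|\rho_A(t_*,w)-\rho(t_*,w)|\le CE .
\]
This scheme does not depend on $f$, $\sigma$ or $p$.
\item In the same situation, for every $\zeta>0$ and every sufficiently fine partition, the procedures of Sect.~\ref{sec_guide} guarantee each player the value $\rho(t_*,w)$ to within $CE+2\zeta$.
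\item There is $c=c(\alpha)>0$ such that, in the game $\mathcal T_p$ with zero initial position,
\[
    \rho_A-\rho\ge cE
\]
for all $m$, $h$, $\Lambda$ and all $A\in\Sch(m,h,\Lambda)$.
For $p\le2$, the same holds in the game $\mathcal T_{\rm int}$, whose quality index is an integral of a function of time and state.
Both games satisfy $(A.1)$--$(A.4)$ and $(A.5_p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $m^{-3}\le m^{-\nu}$, we have $(h')^\alpha\le CE$.
So $m\ge2$ and $h'<1$ when $E$ is small, and the scheme $A_{m,h'}$ is defined.
By Lemma~\ref{lem_graded} and the choice of $h'$, it belongs to $\Sch(m,h,\Lambda)$ and satisfies $d_p(A)\le CE$.
The same lemma gives $\|r_A\|_1\le C(E+E^{1/\nu})$, which is at most $1/(4c_f)$ for small $E$.
Parts 1 and 2 now follow from Lemmas~\ref{lem_value} and~\ref{lem_guide}.
Since $\rho=0$ in the test games, part 3 follows by adding the three bounds of Lemmas~\ref{lem_m} and~\ref{lem_h}.
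\end{proof}

\begin{corollary}\label{cor}
Under $(A.1)$--$(A.4)$ and $(A.5_p)$, the values of the Gr\"unwald--Letnikov games \eqref{GL}, \eqref{gameA} converge uniformly on $G_*$ at the rate $O(h^\alpha)$.
In $\mathcal T_{\rm int}$, every scheme whose delays are multiples of $h\in(0,1]$ has error at least $ch^\alpha$, whatever its weights.
\end{corollary}
\begin{proof}
For \eqref{GL} and $t\in[jh,(j+1)h)$, we have $k_A(t)=h^{\alpha-1}\Gamma(j+\alpha)/(\Gamma(\alpha)\,j!)$.
For $j\ge1$, Gautschi's inequality
\[
    (j+1)^{\alpha-1}\le\Gamma(j+\alpha)/j!\le j^{\alpha-1}
\]
shows that $k_A(t)$, like $k(t)$, lies between $k((j+1)h)$ and $k(jh)$.
Hence $d_p(A)\le\|r_A\|_1\le h^\alpha+K(h)+hk(h)\le Ch^\alpha$, and Lemma~\ref{lem_value} applies.
The lower bound is contained in Theorem~\ref{thm}.
\end{proof}

\begin{remark}\label{rem_nonlin}
If the game may depend on the approximation, the bound $cm^{-\nu}$ extends to nonlinear formulas.
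Replace $(Ay)(t)$ with any continuous function of $t$ and $y(t-\theta_0),\dots,y(t-\theta_m)$, where $y=0$ at negative times.
Consider the scalar problems with zero initial position, $f=\dot y_0(t)$ and $\sigma(x)=\|x-I^\alpha\dot y_0\|_p$, where $y_0=\sum_j\epsilon_j\psi_j$.
Here $|f|\le1$, the index is $1$-Lipschitz, and $\rho=0$.

For $p>2$, the function $y_0$ from the proof of Lemma~\ref{lem_signal} and $-y_0$ give the same data on $[1-\ell,1]$.
So the error is at least $cm^{-\nu}$ for one of them.
The same pair gives an error of at least $c/m$ for the terminal index $\sigma(x)=x(1)$.
For $p\le2$, take random signs and condition on those that the formula reads at the time $t\in J$.
The remaining part $X$ of $(I^\alpha\dot y_0)(t)$ is symmetric, so $\mathbb E|X-a|\ge\mathbb E|X|\ge c\ell^{3/2}$ for every constant $a$.
Integration over $J$ gives the bound; this is Bakhvalov's argument \cite{Bak}.
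\end{remark}

\begin{remark}
The bound in terms of $m$ concerns approximations of the form \eqref{gameA}.
It does not apply to approximations that enlarge the state, such as those based on sums of exponentials \cite{JZZZ}.
The bound in terms of $\Lambda$ is more general.
Steps 1--3 of the proof of Lemma~\ref{lem_h} use only the relation $\tx=k_A*\dot y$ and the inequality $|k_A|\le\Lambda$.
Thus, replacing $k$ with any real measurable kernel bounded by $\Lambda\ge1$ changes the value of $\mathcal T_{\rm int}$ by at least $c\Lambda^{-\alpha/(1-\alpha)}$.
This covers distributed delays and sums of any number of exponentials.
\end{remark}

\section{Conclusion}\label{sec_concl}

For Lipschitz quality indices, we have found the optimal order of accuracy of the approximation method of \cite{G20} over all constant delays and constant real weights.
On a uniform grid, the Gr\"unwald--Letnikov weights already give the best possible order $h^\alpha$.
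Graded delays improve the dependence on their number from $m^{-\alpha}$ to $m^{-1-\min\{1/2,1/p\}}$, and a single game shows that no further improvement is possible.
For terminal indices, the order $m^{-1}$ is optimal in the worst case over games (Remark~\ref{rem_nonlin}).
We have not determined whether one fixed game with a terminal index realizes this bound for all schemes.

\end{document}
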